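# Computing the best linear-cut bound of integer dual dynamic programming is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider multi-stage integer programs with additive dynamics and a final state constraint. With optimality cuts that are linear in the state, the best lower bound of dual dynamic programming is obtained by taking a convex hull over the admissible states at every stage. Cen showed that this bound is exact for binary states, and proposed cutting planes to approach it in general. We prove that approximating it within an additive error 1/3 is PSPACE-hard, already for deterministic problems with one binary decision per stage and a known optimal solution, and that polynomial space suffices. Hardness holds in two separate cases. In the first, all data lie in {0, 1, 2} and at each stage at most one state coordinate takes three values. In the second, the problem is a single knapsack equation with coefficients written in binary. We also construct knapsack equations on which the bound is exact, but exponentially many linear cuts are needed to prove optimality.

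**Key-words:** integer programming, dual dynamic programming, cutting plane method, convex hull, computational complexity.

## 1 Introduction

Let $t\in\{0,\dots,T\}$ be a discrete time and let $(\xi_t)$ be a finite state Markov chain with $\xi_0$ given. We are concerned with the problem

$$
\begin{aligned}
v^{int}:=\min\quad&\mathbb E\Big[\sum_{t=0}^{T-1}c_t(\xi_t)u_t+g(\xi_T,x_T)\Big]\\
\text{subject to}\quad&u_t\in\mathfrak U_t\ \text{ integer and a function of }(\xi_0,\dots,\xi_t),\\
&x_{t+1}=x_t+A_tu_t,\qquad x_0=0,\qquad x_T\in\mathfrak X,
\end{aligned}\tag{1}
$$

where $x_t\in\mathbb R^m$ is the state and $\mathfrak U_t$, $\mathfrak X$ are polytopes. We write $v^{cont}$ for the value of the continuous relaxation.

**Assumption 1.1.** *The problem is feasible, its data are rational and listed explicitly, each $A_t$ is integer, and each $g(\xi,\cdot)$ is a maximum of listed affine functions.*

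Cen [4] studied (1) as a model for portfolios of gas contracts. He observed that the best one can obtain from linear optimality cuts is a recursion in which the value function is replaced by its convex hull at every stage. We denote the resulting bound by $v^{conv}$. He proved that $v^{conv}=v^{int}$ when the admissible states are binary [4, Proposition 5.1 and Theorem 6.12]. For general integer states he noted that the hulls are difficult to compute [4, Remark 5.3], and designed cutting planes to approach them. These cuts raised the lower bound only slightly in his numerical test. This leads to the question of whether better cut generation, with free use of an integer programming solver, could reach $v^{conv}$ efficiently.

The same bound appears in later work. Zou, Ahmed and Sun [19] built SDDiP on the tightness of Lagrangian cuts at binary states. Füllner, Sun and Rebennack [8] relate these cuts to convex envelopes, and Qu, Yan and Kuo [13] identify the stagewise envelope as the bound attainable by affine cuts. Other cut families go beyond it [13, 14, 18]. Iteration bounds in terms of accuracy and dimension are given by Zhang and Sun [18], who also prove lower bounds, and by Leclère [11].

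On the side of complexity, PSPACE-hardness is known for decision problems that contain randomness [5, 12]. For deterministic data, the only hardness of $v^{conv}$ that we know of is the NP-hardness inherited from the binary case. Related phenomena occur elsewhere: membership in the Chvátal closure is coNP-hard [6], the pebble game relaxation of constraint satisfaction is EXPTIME-complete when the number of pebbles is part of the input [10], and predicting the output of Dantzig's simplex rule is PSPACE-complete [7].

All our lower bounds are proved for the deterministic special case

$$
\min\Big\{\sum_{t=0}^{T-1}c_tu_t\ :\ \sum_{t=0}^{T-1}a_tu_t=b,\quad u\in\{0,1\}^T\Big\},\tag{2}
$$

in which stage $t$ decides the single variable $u_t$. The results are the following.

- It is PSPACE-hard to distinguish $v^{conv}=v^{cont}=0$ from $v^{conv}=v^{int}=1$, even if all data lie in $\{0,1,2\}$ and at each stage at most one state coordinate takes three values (Theorem 4.2).
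- For $m=1$, with coefficients written in binary, it is PSPACE-hard to distinguish $v^{conv}=v^{int}$ from $v^{conv}\le v^{int}-1$, even if an optimal solution is given (Theorem 6.2).
- There are instances with $m=1$ and $v^{conv}=v^{int}$ on which linear optimality cuts can prove optimality only if there are $2^{\Omega(T)}$ of them (Theorem 6.5). This needs no complexity assumption.

Polynomial space is enough to approximate $v^{conv}$ for the general problem (1) (Proposition 2.3), so the first two results identify its complexity. Since the decision version of (2) is in NP, the relaxation is strictly harder than the problem it relaxes, unless NP = PSPACE.

Our starting point is the classical reading of a convex hull as an optimal fair lottery; see Aumann and Hart [2] for iterated hulls. Such lotteries allow a deterministic problem to simulate a game against nature. In one dimension the difficulty is to keep exponentially many lotteries from interfering with each other. We do this by making the recursion build a parabola and then flatten it locally.

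Section 2 defines the bound, and Section 3 gives two facts about feasible sets. Section 4 treats three-valued states. Section 5 studies repeated convex hulls on a line, and Section 6 applies them to the knapsack problem.

## 2 Convexified dynamic programming

Let $X_t$ be the set of values of $x_t$ along all feasible sequences of integer decisions. It is finite, and is denoted $\mathfrak X_t^{int,ad}$ in [4]. For $x\in X_t$, let $U_t(x)$ be the set of integer $u\in\mathfrak U_t$ with $x+A_tu\in X_{t+1}$.

For a function $f$ on a finite set $X\subset\mathbb R^m$ and $x\in X$, put

$$
\operatorname{conv}_Xf(x):=\min\Big\{\sum_{y\in X}\lambda_yf(y):\ \lambda\ge0,\ \sum_y\lambda_y=1,\ \sum_y\lambda_yy=x\Big\}.\tag{3}
$$

This operator is monotone and commutes with adding a constant. Hence it is nonexpansive in the supremum norm. It also preserves the minimum of $f$. The convexified recursion is $V_T(x,\xi)=g(\xi,x)$ and

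$$
\begin{aligned}
W_t(x,\xi)&:=\min_{u\in U_t(x)}\ c_t(\xi)u+\mathbb E\big[V_{t+1}(x+A_tu,\xi_{t+1})\mid\xi_t=\xi\big],\\
V_t(\cdot,\xi)&:=\operatorname{conv}_{X_t}W_t(\cdot,\xi),\qquad v^{conv}:=V_0(0,\xi_0).
\end{aligned}\tag{4}
$$

The function $W_t$ is $Q_T^{int,conv}$ of [4], with hulls taken over the admissible states as in [4, (28) and Proposition 5.1]. Backward induction gives $v^{cont}\le v^{conv}\le v^{int}$. For deterministic problems we omit $\xi$.

A *cut system* for (2) is a sequence of functions $\theta_t$, each a maximum of finitely many affine functions called *cuts*, such that

$$
\theta_T(b)\le0,\qquad\theta_t(x)\le c_tu+\theta_{t+1}(x+a_tu)\quad\text{for all }x\in X_t,\ u\in U_t(x).\tag{5}
$$

Its *value* is $\theta_0(0)$. The state cuts accumulated by backward passes satisfy (5), whether they come from linear relaxations, from relaxations strengthened as in [4], or from Lagrangian duals.

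**Lemma 2.1.** *Every cut system satisfies $\theta_t\le V_t$ on $X_t$. Some cut system with at most $2^t$ cuts at stage $t$ has value $v^{conv}$.*

*Proof.* If $\theta_{t+1}\le V_{t+1}$, then $\theta_t\le W_t$ by (5), and $\theta_t\le V_t$ by convexity. Conversely, by duality in (3), each $x\in X_t$ has an affine minorant of $W_t$ that equals $V_t(x)$ at $x$. The maximum of these $|X_t|\le2^t$ functions equals $V_t$ on $X_t$, so (5) holds. □

**Example 2.2.** Take $m=1$, $T=2$, $\mathfrak X=\{2\}$ and $g=0$. Each decision is one of the three unit coordinate vectors of $\mathbb R^3$, and $A_0=A_1=(0,1,2)$. For $K_0,K_1\in[0,2]$, let $c_0=(2,0,2)$ and $c_1=(K_1,2+K_0,K_0)$. On $X_1=\{0,1,2\}$ we find

$$
W_1=(K_0,\ 2+K_0,\ K_1),\qquad V_1=\Big(K_0,\ \frac{K_0+K_1}2,\ K_1\Big).
$$

Thus $v^{int}=2+\min\{K_0,K_1\}$, whereas $v^{conv}=(K_0+K_1)/2$. The recursion behaves as if a fair coin were tossed between the two stages.

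**Proposition 2.3.** *Under Assumption 1.1, $v^{conv}$ can be computed within $2^{-p}$ in space polynomial in $p$ and in the size of (1).*

*Proof.* Decisions and admissible states have polynomial encoding length, and membership in $X_t$ is in NP. The minimum in (3) is attained at a basic solution. Such a solution is supported on at most $m+1$ affinely independent points, and its weights have polynomial length.

To evaluate $V_t(x,\xi)$, enumerate these supports, the decisions and the values of $\xi_{t+1}$, and call the procedure recursively for $V_{t+1}$. Round every returned value to a multiple of $2^{-p}/(T+1)$. Each of the $T+1$ levels uses polynomial space. All operations in (4) are nonexpansive, so the total error is at most $2^{-p}$. □

## 3 Feasible sets

Suppose that an initial sequence of decisions leads to $x\in X_t$. Since the dynamics are additive, $U_t(x)$ consists exactly of those $u$ for which this sequence, followed by $u$, extends to a feasible solution. We use this without further comment.

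**Lemma 3.1.** *Suppose that the $j$-th coordinate attains its minimum or its maximum over $X$ at $x$. Then $\operatorname{conv}_Xf(x)=\operatorname{conv}_Yf(x)$, where $Y=\{y\in X:y_j=x_j\}$.*

*Proof.* In (3), the terms of $\sum_y\lambda_y(y_j-x_j)=0$ all have the same sign. Hence $\lambda$ vanishes outside $Y$. □

In particular, the hull changes nothing if each coordinate takes at most two values. This is the argument of [4, Proposition 5.1].

Our feasible sets will be described by Boolean circuits made of NAND gates. To a gate with inputs $\mu,\nu$ we attach an output variable $\omega$, four variables $\pi_{ij}$, and the equations

$$
\begin{gathered}
\pi_{00}+\pi_{01}+\pi_{10}+\pi_{11}=1,\qquad\omega+\pi_{11}=1,\\
\mu+\pi_{00}+\pi_{01}=1,\qquad\nu+\pi_{00}+\pi_{10}=1.
\end{gathered}\tag{6}
$$

**Lemma 3.2.** *Each binary assignment of the inputs of a circuit extends to exactly one binary solution of its equations (6). In this solution each $\omega$ is the value of its gate.*

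*Proof.* Exactly one $\pi_{ij}$ equals 1, and the last two equations force $(i,j)=(\mu,\nu)$. Hence $\omega=1-\mu\nu$. Proceed through the gates in topological order. □

## 4 First limitation: a three-valued state coordinate

If the columns $a_t$ of (2) are binary and $b=(1,\dots,1)$, then all states are binary and $v^{conv}=v^{int}$. We now allow some entries of $b$ to be 2. We use the theorem IP = PSPACE, with public coins and perfect completeness, in the following form.

**Theorem 4.1** (Shamir [15]; see [1, Chapter 8]). *For every language in PSPACE, one can map each word in polynomial time to a Boolean circuit $\mathrm{Acc}(y_1,\zeta_1,\dots,y_k,\zeta_k)$, $k\ge1$, such that*

$$
\rho:=\min_{y_1}\ \mathbb E_{\zeta_1}\cdots\min_{y_k}\ \mathbb E_{\zeta_k}\,(1-\mathrm{Acc})
$$

*equals 0 if the word is in the language and is at least $1/2$ otherwise. Here the $y_i$ are bits and the $\zeta_i$ are independent uniform bits.*

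The circuit is the verifier's final test of the transcript. Unused bits are inserted to make the moves alternate.

**Theorem 4.2.** *Consider the instances of (2) with the following properties:*

1. *$a_t\in\{0,1\}^m$, $b\in\{1,2\}^m$ and $c_t\in\{0,1,2\}$;*
2. *for every $t$, at most one coordinate takes more than two values on $X_t$;*
3. *$v^{cont}=0$, $v^{int}=1$, and an optimal integer solution is given.*

*On these instances it is PSPACE-hard to distinguish $v^{conv}=0$ from $v^{conv}=1$.*

*Proof.* Take a circuit from Theorem 4.1. We may assume that its output is a gate that feeds no other gate. We build an instance with $v^{conv}=\min\{1,2\rho\}$.

*Construction.* For $i=1,\dots,k$ in turn, introduce a block of variables in the order

$$
y_i,\quad\alpha_i^0,\alpha_i^1,\alpha_i^2,\alpha_i^3,\quad\beta_i^3,\beta_i^2,\beta_i^1,\beta_i^0.
$$

Omitting the index $i$, impose

$$
\alpha^0+\alpha^1+\alpha^2=1,\quad\alpha^0+\alpha^1+\alpha^3=1,\quad\beta^0+\beta^1+\beta^2=1,\quad\beta^0+\beta^1+\beta^3=1,\tag{7}
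$$

$$
(\alpha^1+\alpha^2+\alpha^3)+(\beta^1+\beta^2+\beta^3)=2.\tag{8}
$$

By (7), the vector $(\alpha^0,\dots,\alpha^3)$ is $(1,0,0,0)$, $(0,1,0,0)$ or $(0,0,1,1)$. The sum $s=\alpha^1+\alpha^2+\alpha^3$ is then 0, 1 or 2, respectively. The same holds for $\beta$, and (8) forces its sum to be $2-s$. We set $\zeta_i:=\beta_i^0$, which is 1 exactly when $s=2$.

After the blocks, place the gate variables of the circuit, with equations (6). Give cost 2 to each $\alpha_i^0$, $\alpha_i^2$ and $\beta_i^1$, and to the variable $\pi_{11}=1-\mathrm{Acc}$ of the output gate.

Finally, place two variables $e,e'$ at the very beginning and a variable $\bar e$ at the very end. Add $e$ to the left side of every equation so far, and add $e'$ also to the left side of each equation (8). Append the equations $e+\bar e=1$ and $e'+\bar e=1$. The cost of $e$ is 1, and all costs not yet specified are 0. Property 1 holds.

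*Property 3.* Setting $e=e'=1$ and all other variables to 0 is feasible and costs 1. A solution with $e=0$ has $e'=0$ and pays at least 2 in the first block. Hence $v^{int}=1$.

For a fractional solution of cost 0, take $\bar e=\alpha_i^1=1$ and $y_i=\beta_i^0=\beta_i^2=\beta_i^3=\frac12$. At the output gate take $\pi_{01}=\pi_{10}=\frac12$ and $\omega=1$. At every other gate take $\pi_{00}=\pi_{11}=\omega=\frac12$. Set all remaining variables to 0. Hence $v^{cont}=0$.

*Property 2.* A coordinate with right side 1 is binary. Along solutions with $e=1$, the state is $b$ from stage 2 on. Along solutions with $e=0$, the coordinate of the $i$-th equation (8) is 0 before block $i$ and 2 after it. So it can take three values only during block $i$, and property 2 follows. For $e=0$, its values during the block are:

| after | $\alpha^0$ | $\alpha^1$ | $\alpha^2$ | $\alpha^3$ | $\beta^3$ | $\beta^2$ | $\beta^1$ |
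|---|---|---|---|---|---|---|---|
| $s=0$ | 0 | 0 | 0 | 0 | 1 | 2 | 2 |
| $s=1$ | 0 | 1 | 1 | 1 | 1 | 1 | 2 |
| $s=2$ | 0 | 0 | 1 | 2 | 2 | 2 | 2 |

*The hulls.* For $1\le t<T$, the coordinate of the equation $e+\bar e=1$ equals $e$. By Lemma 3.1, the states with $e=0$ and the single state with $e=1$ are convexified separately.

Let $\tau_i$ be the stage that decides $\beta_i^3$. At every stage other than $\tau_1,\dots,\tau_k$, each coordinate takes at most two values on the states with $e=0$. Lemma 3.1 then gives $V_t=W_t$. At stage $\tau_i$, the hull at a state with $e=0$ involves only states that agree with it outside the $i$-th equation (8).

Fix admissible decisions up to $y_i$, with $e=0$. The three choices of $s$ lead to states $x^0,x^1,x^2\in X_{\tau_i}$. These agree outside that equation, and its coordinate takes all its possible values $0,1,2$ on them. The hull at these states therefore involves no other state.

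*The value.* Let $\rho_i(y_1,\zeta_1,\dots,y_i,\zeta_i)$ be the value of the game after $i$ rounds, so that $\rho_k=1-\mathrm{Acc}$ and $\rho_0=\rho$. We claim that $V_t=2\rho_i$ at the end of block $i$, along every admissible sequence with $e=0$. For $i=0$ this refers to stage 2.

For $i=k$ the claim holds because the remaining decisions are forced. Assume it for $i$, fix the decisions up to $y_i$, and put $K_\zeta=2\rho_i(\dots,y_i,\zeta)\in[0,2]$. Then

$$
\big(W_{\tau_i}(x^0),W_{\tau_i}(x^1),W_{\tau_i}(x^2)\big)=(K_0,\ 2+K_0,\ K_1),
$$

and the costs of reaching these states are $(2,0,2)$. This is Example 2.2, so the value just after $y_i$ is $(K_0+K_1)/2$. Minimizing over $y_i$ gives $2\rho_{i-1}$, which proves the claim.

The choice of $e$ now gives $v^{conv}=\min\{1,2\rho\}$. This is 0 for words in the language and 1 for the others. □

**Corollary 4.3.** *Suppose that an algorithm runs in polynomial time with an integer programming oracle, always returns a cut system for (2), and returns one of value greater than $v^{cont}$ whenever $v^{conv}>v^{cont}$. Then $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.*

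*Proof.* On the instances just constructed, Lemma 2.1 shows that the returned value is positive exactly when $v^{conv}=1$. □

## 5 Repeated convex hulls on a line

In Section 4, the binary coordinates kept different histories apart. A scalar state offers no such separation, and we shall use curvature instead.

Fix $n\ge1$ and put

$$
Z=\{-3^n,\dots,3^n\},\qquad E=\{-3^n,3^n\},\qquad G_k=Z\cap3^k\mathbb Z\quad(0\le k\le n).
$$

Given sets $S_r\subset Z$ and numbers $\gamma_r\ge0$, consider the steps

$$
f_0=0,\qquad f_r=\operatorname{conv}_Z\big(f_{r-1}+\gamma_r\mathbf 1_{S_r}\big),\quad r=1,\dots,R.\tag{9}
$$

We say that step $r$ *keeps* $Z\setminus S_r$ and *raises* the other points by $\gamma_r$. Without the hulls, the result would be $F:=\sum_r\gamma_r\mathbf 1_{S_r}$. We write $I_k\varphi$ for the piecewise linear interpolation of the values of $\varphi$ on $G_k$.

**Lemma 5.1.** *If $\varphi\ge I_k\varphi$ on $Z$, then $\operatorname{conv}_Z\varphi=I_k\operatorname{conv}_{G_k}\varphi$. The hypothesis holds for $\varphi=f+\gamma\mathbf 1_S$ whenever $f=I_kf$, $\gamma\ge0$ and $Z\setminus S\subset G_k$.*

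*Proof.* Every point of the graph of $\varphi$ lies on or above a segment joining two points of its graph over $G_k$. So the two graphs have the same lower convex hull, and its vertices lie over $G_k$. For the second assertion, $I_k\varphi\le f+\gamma=\varphi$ outside $G_k$. □

### 5.1 Building and flattening a parabola

Let $H\subset Z\setminus E$ and $|\kappa|<1$. We use the following $R=3n+3$ steps.

- **(I)** Keep $\{0\}$ and raise by $9^n$. Then, for $k=n-1,\dots,0$, keep $G_k\setminus G_{k+1}$ and raise by $2\cdot9^k$.
- **(II)** Keep $Z\setminus H$ and raise by 1.
- **(III)** For $k=0,\dots,n-1$, perform two steps: (a) keep $G_k\setminus G_{k+1}$ and raise by $9^k$; (b) keep $G_{k+1}$ and raise by $4\cdot9^k$.
- **(IV)** Keep $E$ and raise by $9^n-\kappa$.

Phase (I) uses the self-similarity of the interpolants of a parabola, an old device also used in [17]. Phase (II) writes data on the parabola. We shall see that phase (III) computes the functions $h_k:G_k\to[0,1]$ defined by $h_0=\mathbf 1_H$, $h_k=0$ on $E$, and

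$$
h_{k+1}(z)=\min\Big\{h_k(z),\ \frac{h_k(z-3^k)+h_k(z+3^k)}2\Big\},\qquad z\in G_{k+1}\setminus E.\tag{10}
$$

Put $C_k=2\sum_{j=0}^{n-1}9^j+\sum_{j=0}^{k-1}9^j$ and $D=9^n+C_n$.

**Proposition 5.2.**

(i) *We have $f_{n+1}(z)=z^2+C_0$ on $Z$.*

(ii) *For $0\le k\le n$, we have $f_{n+2+2k}=I_k(z^2+h_k)+C_k$.*

(iii) *The function $f_{R-1}+\gamma_R\mathbf 1_{S_R}$ equals $D$ on $E$. Its minimum over $Z\setminus E$ is attained at 0 and equals $D+h_n(0)-\kappa$.*

(iv) *We have $F=D$ on $E$, $F(0)=D+h_0(0)-\kappa$, and $F>D$ at all other points.*

*Proof.* (i) The first step gives $f_1=I_n(z^2)$. The chord of the parabola between $i$ and $j$ exceeds it at $z$ by $(z-i)(j-z)$. Hence

$$
I_{k+1}(z^2)=z^2+2\cdot9^k\quad\text{on }G_k\setminus G_{k+1}.\tag{11}
$$

Raising $G_{k+1}$ by $2\cdot9^k$ therefore produces $z^2+2\cdot9^k$ on all of $G_k$, which is convex. By Lemma 5.1, the step of index $k$ turns $I_{k+1}(z^2)$ into $I_k(z^2)+2\cdot9^k$. This proves (i).

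(ii) The second differences of $z^2+h_0$ are at least $2-2=0$. So the hull in phase (II) changes nothing, and (ii) holds for $k=0$.

Assume (ii) for some $k<n$. Put $s=3^k$ and ignore the constant $C_k$. After the raise in step (a), the values on $G_k$ are

$$
\psi=z^2+h_k+s^2\mathbf 1_{G_{k+1}}.
$$

Define $\varphi=\psi$ on $G_k\setminus G_{k+1}$ and $\varphi=z^2+s^2+h_{k+1}$ on $G_{k+1}$. The average of $(z-s)^2$ and $(z+s)^2$ is $z^2+s^2$, so (10) gives

$$
\varphi(z)=\min\Big\{\psi(z),\ \frac{\psi(z-s)+\psi(z+s)}2\Big\},\qquad z\in G_{k+1}\setminus E.\tag{12}
$$

It follows that $\operatorname{conv}_{G_k}\psi\le\varphi\le\psi$.

We check that $\varphi$ is convex on $G_k$. At a point of $G_{k+1}\setminus E$, its second difference is nonnegative by (12). A point of $G_k\setminus G_{k+1}$ has exactly one neighbour in $G_{k+1}$, so the second difference there is at least $2s^2+s^2-2>0$. Hence $\varphi=\operatorname{conv}_{G_k}\psi$, and step (a) returns $I_k\varphi$ by Lemma 5.1.

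Let $\varphi'$ be the function after the raise in step (b). It equals $\varphi$ on $G_{k+1}$. On $G_k\setminus G_{k+1}$, (11) gives

$$
\varphi'\ge z^2+4s^2\ge z^2+2s^2+s^2+1\ge I_{k+1}\varphi'.
$$

Thus $\varphi'\ge I_k\varphi'\ge I_{k+1}\varphi'$ on $Z$. Since $\varphi$ is convex on $G_{k+1}$, Lemma 5.1 shows that step (b) returns $I_{k+1}(z^2+h_{k+1})+s^2$. This is (ii) for $k+1$.

(iii) By (ii), $f_{R-1}$ interpolates the value $D$ on $E$ and the value $C_n+h_n(0)\le D$ at 0. Step (IV) raises $Z\setminus E$ by $9^n-\kappa$.

(iv) The values on $E$ and at 0 follow by adding up the raises. At any other point,

$$
F(z)\ge f_{R-1}(z)+9^n-\kappa\ge C_n+3^n|z|+9^n-\kappa>D.\qquad\square
$$

**Example 5.3.** Take $n=1$, $H=\{0\}$ and $\kappa=1/4$. An arrow marks a value lowered by the hull.

| step | $z=0$ | $z=\pm1$ | $z=\pm2$ | $z=\pm3$ |
|---|---|---|---|---|
| (I) | 0 | 9 → 3 | 9 → 6 | 9 |
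| (I) | 2 | 3 | 6 | 11 |
| (II) | 3 | 3 | 6 | 11 |
| (IIIa) | 4 → 3 | 3 | 6 | 12 |
| (IIIb) | 3 | 7 → 6 | 10 → 9 | 12 |

After step (IV) the minimum is $11.75$, whereas $\min F=D=12$.

### 5.2 Evaluating a quantified formula

Deciding the truth of a quantified Boolean formula

$$
\Phi=Q_{n-1}y_{n-1}\cdots Q_0y_0\ \phi(y_0,\dots,y_{n-1})
$$

is PSPACE-complete [16]. By adding an unused variable, we may assume that some quantifier is universal.

Each integer $z$ with $|z|\le(3^n-1)/2$ has a unique expansion $z=\sum_{k<n}d_k3^k$ with $d_k\in\{-1,0,1\}$. If $Q_k=\exists$, we read the digit as $y_k=|d_k|$. If $Q_k=\forall$, we call $d_k=0$ a *failure*, and otherwise read $y_k=(1+d_k)/2$. Let $H_\Phi$ be the set of these integers whose digits contain a failure or make $\phi$ false. Then $0\in H_\Phi$.

**Lemma 5.4.** *For $H=H_\Phi$, we have $h_n(0)=0$ if $\Phi$ is true and $h_n(0)\ge2^{-n}$ otherwise.*

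*Proof.* Let $z=\sum_{k\le j<n}d_j3^j$. We claim that $h_k(z)=0$ if and only if these digits contain no failure and $Q_{k-1}y_{k-1}\cdots Q_0y_0\,\phi$ is true for the values they encode. For $k=0$ this is the definition of $H_\Phi$.

By (10), $h_{k+1}(z)$ vanishes if and only if $h_k$ vanishes for the digit $d_k=0$, or for both digits $d_k=\pm1$. If $Q_k=\exists$, this means that $y_k=0$ or $y_k=1$ succeeds. If $Q_k=\forall$, the digit 0 fails, so both values of $y_k$ must succeed. This proves the claim by induction.

Finally, $h_k$ takes its values in $2^{-k}\mathbb Z$. □

## 6 The knapsack problem

### 6.1 Generating the instance

We realize steps (I)–(IV), up to an error $\varepsilon\in(0,1)$, by an instance of (2) with $m=1$.

Introduce input bits $p_k,q_k$ for $0\le k\le n$. They encode

$$
z=\sum_{k=0}^n(p_k+q_k-1)3^k.
$$

Call the input *valid* if $p_k\ge q_k$ for all $k$ and $|z|\le3^n$. Valid inputs are in bijection with $Z$.

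Take a circuit that computes validity and the bits $\sigma_r=\mathbf 1_{S_r}(z)$, $1\le r\le R$, at distinct gates. A point is in $G_k$ exactly when its $k$ lowest digits vanish, and validity is checked by one scan of the digits. So $O(n)$ gates suffice, apart from those that test membership in $H$.

Impose the gate equations (6), the equation stating that the validity bit is 1, and the equations $p_k+\bar p_k=1$ and $q_k+\bar q_k=1$ with new variables $\bar p_k,\bar q_k$. Write this system as $Pu=\mathbf 1$, with rows $j=0,\dots,J-1$. Each row is binary and has at most four nonzero entries. By Lemma 3.2, the binary solutions consist of exactly one vector $u(z)$ for each $z\in Z$.

Order the variables as follows:

1. the input bits;
2. the gate variables other than the $\sigma_r$;
3. $\sigma_R,\sigma_{R-1},\dots,\sigma_1$;
4. the variables $\bar p_k,\bar q_k$.

The cost of $\sigma_r$ is $\gamma_r$, and all other costs are 0.

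We merge the equations in the standard way [9], and add leading digits that carry the position $z$. Let $w_t=3^k$ for the variables $p_k,q_k,\bar p_k,\bar q_k$, and $w_t=0$ for the others. Put

$$
M=\sum_{k=0}^n3^k,\qquad\Gamma=\sum_r\gamma_r,\qquad B=\big\lceil R\,\Gamma\,5^J/\varepsilon\big\rceil,
$$

$$
a_t=Bw_t+\sum_j5^jP_{jt},\qquad b=2MB+\sum_j5^j.\tag{13}
$$

For binary $u$, the numbers $(Pu)_j\le4$ are the base 5 digits of $\sum_j5^j(Pu)_j<5^J\le B$. Hence $\sum_ta_tu_t=b$ holds if and only if $Pu=\mathbf 1$ and $\sum_tw_tu_t=2M$. The second condition follows from the first. So the feasible solutions are the vectors $u(z)$, and

$$
v^{int}=\min_ZF.\tag{14}
$$

Let $t_r$ be the stage that decides $\sigma_r$, and let $t_0=t_1+1$. The state of $u(z)$ at stage $t_r$ is

$$
\chi_r(z)=B(z+M)+\delta_r(z),\qquad0\le\delta_r(z)<5^J.
$$

Thus $\chi_r$ is an increasing bijection from $Z$ onto $X_{t_r}$. Let $\mathcal C_r$ be the convex hull operator on functions of $z$ that places the point $z$ at the abscissa $\chi_r(z)$.

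For $r\ge1$, the only admissible decision at $\chi_r(z)$ is $\mathbf 1_{S_r}(z)$, and it leads to $\chi_{r-1}(z)$. Therefore the functions $\tilde f_r:=V_{t_r}\circ\chi_r$ satisfy

$$
\tilde f_0=0,\qquad\tilde f_r=\mathcal C_r\big(\tilde f_{r-1}+\gamma_r\mathbf 1_{S_r}\big).\tag{15}
$$

**Lemma 6.1.**

(i) *Let $i<z<j$ be in $Z$, and define $\lambda,\tilde\lambda$ by $z=\lambda i+(1-\lambda)j$ and $\chi_r(z)=\tilde\lambda\chi_r(i)+(1-\tilde\lambda)\chi_r(j)$. Then $|\tilde\lambda-\lambda|\le\varepsilon/(R\Gamma)$.*

(ii) *Start the recursions (9) and (15) at an index $r_0$ from a common function with values in $[0,\gamma_1+\dots+\gamma_{r_0}]$. Then they differ by at most $\varepsilon$ at all later indices. In particular, $|\tilde f_r-f_r|\le\varepsilon$.*

(iii) *We have $v^{conv}=D+\min\{0,\ h_n(0)-\kappa+\eta\}$ for some $|\eta|\le\varepsilon$.*

*Proof.* (i) A direct computation gives

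$$
\tilde\lambda-\lambda=\frac{\lambda\delta_r(i)+(1-\lambda)\delta_r(j)-\delta_r(z)}{\chi_r(j)-\chi_r(i)}.
$$

The numerator has absolute value at most $5^J$. The denominator is at least $2B-5^J\ge B$.

(ii) On a line, the hull at $z$ is the minimum of the value at $z$ and the values of the chords over pairs $i<z<j$. By (i), the operators $\mathcal C_r$ and $\operatorname{conv}_Z$ differ by at most $\varepsilon/R$ on functions with values in $[0,\Gamma]$. All functions that occur have their values in this interval. Since $\operatorname{conv}_Z$ is nonexpansive, each step adds at most $\varepsilon/R$ to the error.

(iii) The costs before stage $t_R$ are zero, and every admissible state has an admissible predecessor. So $\min V_t=\min W_t=\min V_{t+1}$ for $t<t_R$. It follows that

$$
v^{conv}=\min_Z\big(\tilde f_{R-1}+\gamma_R\mathbf 1_{S_R}\big).
$$

Hulls do not change the values at the two endpoints, so $\tilde f_{R-1}=f_{R-1}$ on $E$. Now apply (ii) and Proposition 5.2(iii). □

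### 6.2 Complexity of the bound

**Theorem 6.2.** *Consider (2) with $m=1$, positive integer weights and nonnegative integer costs, written in binary. It is PSPACE-hard to distinguish $v^{conv}=v^{int}$ from $v^{conv}\le v^{int}-1$, even if an optimal integer solution is given.*

*Proof.* Given $\Phi$, apply Section 6.1 with $H=H_\Phi$, $\kappa=2^{-n-1}$ and $\varepsilon=2^{-n-2}$. The construction takes polynomial time.

Since $0\in H_\Phi$, Proposition 5.2(iv) and (14) show that $v^{int}=D$ and that $u(3^n)$ is optimal. By Lemmas 5.4 and 6.1(iii), we have $v^{conv}\le D-2^{-n-2}$ if $\Phi$ is true, and $v^{conv}=D$ if it is false. Multiplying all costs by $2^{n+2}$ makes them integer and gives the result. □

In the models of [13, 19], the constraints of a stage may depend on the incoming state, and the hull is taken over a box of integer states. The result carries over to that setting.

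**Corollary 6.3.** *For deterministic problems with state-dependent stage constraints and hulls taken over a box, deciding whether the convexified bound is exact is PSPACE-hard. This holds with a single integer state, with bounds written in binary, which is feasible at all its values and never changes after the first stage.*

*Proof.* Use $H$ and $\kappa$ from the last proof. The first stage chooses $z\in Z$ at no cost. It is followed by one stage for each $r=R,\dots,1$. That stage has local binary variables subject to $Pu=\mathbf 1$ and $\sum_k(p_k+q_k-1)3^k=z$, and has cost $\gamma_r\sigma_r$.

The convexified recursion is exactly (9). Its value is $D+\min\{0,h_n(0)-\kappa\}$, and the integer value is $D$. Lemma 5.4 completes the proof. □

**Remark 6.4.** Large coefficients are needed in Theorem 6.2. For positive weights and $m=1$, we have $X_t\subset\{0,\dots,b\}$, and with integer costs all denominators in (4) divide $(b!)^T$. So $v^{conv}$ is computable in time polynomial in $b$ and the input size.

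### 6.3 Number of cuts

When the costs are integer, a lower bound proves optimality as soon as it exceeds $v^{int}-1$. The value functions of the continuous knapsack problem have at most $T$ linear pieces, but the functions $V_t$ can be far more complex. Exponentially many breakpoints are known in parametric 0–1 programming [3], and it is standard that a strictly convex function needs many cuts. To bound the size of a cut system, we must also show that exponentially many of these cuts affect the value at stage 0.

**Theorem 6.5.** *For every $n\ge1$ there is an instance of (2) with $m=1$, $T=O(n)$ and nonnegative integer data of $O(n)$ bits each, such that $v^{conv}=v^{int}$ and every cut system of value greater than $v^{int}-1$ has at least $2^{n-1}$ cuts at one stage.*

*Proof.* Apply Section 6.1 with $H=\emptyset$, $\kappa=-1/8$ and $\varepsilon=1/32$. Then $T$, $J$ and $\log B$ are $O(n)$, and all $h_k$ vanish. Proposition 5.2(iv) and Lemma 6.1(iii) give $v^{conv}=v^{int}=D$.

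Let $(\theta_t)$ be a cut system with fewer than $2^{n-1}$ cuts at stage $t_{n+1}$. We show that $\theta_0(0)\le D-1/16$. The theorem then follows on multiplying the costs by 16.

Write $f=f_{n+1}=z^2+C_0$ and $\chi=\chi_{n+1}$. Let

$$
\Lambda=\Big\{\sum_{k=0}^{n-1}d_k3^k:\ d_k\in\{-1,1\}\Big\}.
$$

This set has $2^n$ points, at mutual distance at least 2.

*Each cut is nearly tight at no more than one point of $\Lambda$.* Suppose that a cut $\ell$ of stage $t_{n+1}$ satisfies $\ell\circ\chi\ge f-\frac12$ at two points $i<j$ of $\Lambda$. Choose an integer $z$ strictly between them. By Lemma 6.1(i),

$$
\ell(\chi(z))\ge\tilde\lambda f(i)+(1-\tilde\lambda)f(j)-\tfrac12\ge f(z)+(z-i)(j-z)-\varepsilon-\tfrac12>f(z)+\varepsilon.
$$

On the other hand, Lemmas 2.1 and 6.1(ii) give $\ell(\chi(z))\le\tilde f_{n+1}(z)\le f(z)+\varepsilon$. This is a contradiction.

Put $\psi_{n+1}=\max\{0,\theta_{t_{n+1}}\circ\chi\}$. Then $0\le\psi_{n+1}\le\tilde f_{n+1}\le f+\varepsilon$. Since $f\ge2$, the preceding paragraph shows that $\psi_{n+1}\le f-\frac12$ on at least half of $\Lambda$. Hence

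$$
2^{-n}\sum_{z\in\Lambda}\psi_{n+1}(z)\le2^{-n}\sum_{z\in\Lambda}f(z)-\tfrac14+\varepsilon.\tag{16}
$$

*The average deficit reaches stage 0.* Define $\psi_r$ for $r>n+1$ by applying the steps (9) to $\psi_{n+1}$. Phase (II) raises nothing, so $\psi_{n+2}\le\psi_{n+1}$ and $f_{n+2}=f$.

Let $0\le k<n$, $r=n+2+2k$ and $z\in G_{k+1}\setminus E$. Step (a) keeps $z\pm3^k$ and step (b) keeps $z$. Therefore

$$
\psi_{r+2}(z)\le\psi_{r+1}(z)\le\frac{\psi_r(z-3^k)+\psi_r(z+3^k)}2.
$$

By Proposition 5.2(ii), $f_{r+2}(z)$ equals the corresponding average of $f_r$. Iterating from $z=0$ and using (16), we obtain

$$
\psi_{R-1}(0)\le f_{R-1}(0)-\tfrac14+\varepsilon=D-9^n-\tfrac14+\varepsilon.
$$

By (5) and convexity, the functions $\theta_{t_r}\circ\chi_r$, $r\ge n+1$, lie below the recursion (15) started from $\psi_{n+1}$. Lemma 6.1(ii) then gives $\theta_{t_r}\circ\chi_r\le\psi_r+\varepsilon$. Finally, apply (5) along the solution $u(0)$ up to stage $t_{R-1}$:

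$$
\theta_0(0)\le\gamma_R+\theta_{t_{R-1}}\big(\chi_{R-1}(0)\big)\le\big(9^n+\tfrac18\big)+\big(D-9^n-\tfrac14+2\varepsilon\big)=D-\tfrac1{16}.\qquad\square
$$

Together with Lemma 2.1, this shows that the worst-case number of cuts needed to attain $v^{conv}$ on a knapsack equation with $T$ variables is $2^{\Theta(T)}$.

## 7 Conclusion

The stagewise convex hull is the best bound available from linear optimality cuts, and it is exact for binary states. We have shown that one three-valued coordinate per stage makes it PSPACE-hard to decide whether such cuts close all of the integrality gap or none of it. Hardness also holds for a single knapsack equation with large coefficients, where exponentially many cuts may be needed. None of these constructions uses randomness.

The results concern cuts that are linear in the given state. They do not restrict methods that enlarge the state, use nonlinear cuts, or branch. In the knapsack instances the gaps are exponentially small relative to the costs, and we claim no hardness at constant relative accuracy for $m=1$. The construction also relies on the equality constraint, so the complexity of $v^{conv}$ for a knapsack inequality is left open.
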